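# The Value of Exchanging Models in Meta Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meta clustering groups learners by their regression functions. The Select-Exchange-Cluster method has every learner evaluate the other learners' fitted models on its own data. We ask what is lost if this exchange is removed, so that each learner only publishes a $b$-bit summary. With $M$ candidate functions, the exchange needs order $\log M$ observations per learner and order $\log M$ bits. Without it, we show that the optimal sample size has order $\log^2M/\log b$ for $\log^2M\le b\le M$, when the learners share a covariate distribution. If squared distances between candidates may differ across learners by a fixed factor $\kappa>1$, the exchange is unaffected up to a constant. The optimal sample size without it becomes $\kappa^{(1+o(1))\log M/\log b}$ over a wide range of $b$, so either the sample or the summary must be superpolynomial in $\log M$. The lower bounds hold for arbitrary summaries, already in linear regression with one relevant variable. A simple list-matching method attains them. We also show that a superpolynomial gap remains for differentially private summaries of unlimited length.

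*Keywords:* Communication constraints; Covariate shift; Differential privacy; Meta clustering; Regression.

## 1 Introduction

Before collaborating, a learner needs to know which other learners have the same relationship between predictors and response. Ye, Ghanadan and Ding (2020) named this problem meta clustering and proposed the Select-Exchange-Cluster (SEC) method. Each learner fits a model, the models are passed around, and each learner reports the losses of the received models on its own data. As those authors note, SEC accesses every dataset twice. A learner must also be available whenever a newcomer wants to be compared with it.

It would be more convenient for each learner to publish a summary once, without hearing from anyone. This leads to our question: can meta clustering do without the exchange?

The obstacle is that two accurate models may look unrelated. With many correlated predictors, two learners in one cluster may select different proxies for the same variable. Either learner can check that the proxies are equivalent, but a third party without data cannot. It is not evident whether a short summary can carry enough information about the predictors to replace this check.

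We make three contributions. First, we give a method without exchange, in which learners publish coordinated lists of well-fitting models. Second, we prove a matching lower bound for all methods without exchange, whatever their summaries contain. Third, we apply both results to data privacy. Table 1 lists the resulting sample sizes.

| | Common covariate distribution | Shift by a fixed factor $\kappa>1$ |
|---|---|---|
| Exchange, private or not | $\log M$ | $\log M$ |
| No exchange, $b$ bits | $\log^2M/\log b$ | $\kappa^{(1+o(1))\log M/\log b}$ |
| No exchange, private, any length | $\log^2M$, up to a $\log\log M$ factor | $\exp\{\Theta(\sqrt{\log M})\}$ |

*Table 1: Optimal order of the sample size per learner, in the worst case over classes of $M$ functions. Theorem 5 gives the ranges of $b$.*

### 1.1 Related work

*Clustered collaborative learning.* Some methods assign learners to clusters by evaluating received models (Ye et al., 2020; Ghosh et al., 2020). Others cluster locally fitted parameters in one round (Ghosh et al., 2019; Armacki et al., 2024). Guarantees for the latter use conditions such as strong convexity, under which models with similar predictions have similar parameters. We make no such assumption.

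*Replicable learning.* A replicable algorithm returns the same predictor on two independent samples when it is run with a shared seed (Impagliazzo et al., 2022). Such an algorithm can replace the exchange if learners in a cluster have identical distributions. Bun et al. (2023) obtained a quadratic dependence on $\log M$ for finite classes. In the realizable case, Larsen et al. (2026) proved a lower bound of nearly $\log^{3/2}M$, and Zhang (2026) determined the optimal rate, with a truncated-power construction for the upper bound.

These works are the closest to our result for a common covariate distribution, and the sufficiency of order $\log^2M$ observations is not our discovery. Their lower bounds concern algorithms that must agree on a predictor. Ours allow arbitrary messages and an arbitrary decoder. We also determine the dependence on the message length and on the covariate shift.

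*Two-party testing.* Andoni et al. (2018) studied the trade-off between samples and communication in testing closeness of discrete distributions. Kane et al. (2019) and Haghifam et al. (2026) studied whether one classifier fits two datasets, under communication and privacy constraints respectively. Ahlswede and Csiszár (1986) and Hadar et al. (2019) bounded the communication needed to detect or estimate dependence. A lower bound that also holds when one party can send a message to the other cannot answer our question, because one short message solves our problem.

*The role of interaction.* Simultaneous and one-way communication are known to differ for certain constructed functions (Bar-Yossef et al., 2002). In learning, Daniely and Feldman (2019) and Dagan and Feldman (2020) proved exponential benefits of interaction when each observation is privatized or compressed separately. Auddy et al. (2026) studied interaction when the variables are split between parties. In our setting each learner processes a whole dataset and can already estimate its own function accurately.

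Section 2 states the problem. Section 3 presents the method, and Section 4 shows its optimality. Section 5 treats data privacy, and Section 6 concludes. All proofs are in the Appendix.

## 2 Problem

There are $L\ge2$ learners. Learner $i$ holds a dataset $\mathcal D_i$ of $n$ independent observations from
$$Y=f_i(\mathbf X)+\varepsilon,\qquad \mathbf X\sim P_i .$$
The datasets are independent, and the $P_i$ are unknown. Write $\|g\|_i^2=\int g^2\,dP_i$. The goal is to recover the partition of the learners by equality of the $f_i$. Let $\kappa\ge1$ and $\Delta\in(0,1]$ be given.

**Assumption 1.** Each $f_i$ belongs to a known class $\mathcal F$ of at most $M$ functions with values in $[-1,1]$. The noise may depend on the learner and satisfies $\mathbb E(e^{t\varepsilon}\mid\mathbf X)\le e^{t^2/2}$ for all real $t$.

**Assumption 2.** For all $f,g\in\mathcal F$ and all $i,j$, we have $\|f-g\|_i^2\le\kappa\|f-g\|_j^2$.

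**Assumption 3.** If $f_i\ne f_j$, then $\|f_i-f_j\|_i\ge\Delta$.

Ye et al. (2020) assume a common covariate distribution, for which $\kappa=1$. As in their analysis, $L$ is fixed in all asymptotic statements.

A method *succeeds* if it returns the correct partition with probability at least $0.9$ on every instance satisfying the assumptions. A method is *one-shot* if learner $i$ publishes a message $W_i$ computed from $\mathcal D_i$, private randomness and a public random seed, and the partition is computed from the messages and the seed. Let $n^*(M,b,\kappa)$ be the smallest $n$ such that, for every class of at most $M$ functions, some one-shot method with $b$-bit messages succeeds.

Our benchmark is the exchange step of SEC. Let $\hat e_i(g)$ be the mean squared error of $g$ on $\mathcal D_i$, and let $\hat f_i$ minimize it over $\mathcal F$. Define the empirical excess loss
$$\hat d_i(g)=\hat e_i(g)-\hat e_i(\hat f_i)\ge0 .$$
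The SEC dissimilarity for these fits is $v_{ij}=\hat d_j(\hat f_i)+\hat d_i(\hat f_j)$. The following guarantee comes from standard concentration arguments.

**Proposition 1.** *Suppose that $n\ge1152\,\kappa\Delta^{-2}\log(100LM)$. With probability at least $0.98$, for all $i,j$, we have $\hat d_j(\hat f_i)\le\Delta^2/8$ if $f_i=f_j$, and $\hat d_j(\hat f_i)\ge\Delta^2/4$ otherwise.*

With the exchange, each learner therefore needs to send only the name of one model and then one bit for each other learner.

## 3 Method

Two learners in one cluster may have different best models, but they largely agree on which models are good. Our method, Select-Publish-Match (SPM), uses the public seed to turn this agreement into a common entry in two lists.

It has two tuning parameters $u_1,u_2>0$. They set the amount of disagreement tolerated from sampling noise and from covariate shift, respectively. Put
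$$H=\log(10^5LM)+u_1+u_2,\qquad r=\lceil5\cdot10^4L^5e^{u_1+u_2}\rceil,$$
$$\rho=\frac{\Delta^2}{20\kappa},\qquad \gamma=\frac{H}{1+(H/u_2)\log\kappa},\qquad \tau=\frac{\rho}{e^{H/\gamma}-1}.$$

**Step 1 [Select]:** Learner $i$ assigns to each $g\in\mathcal F$ the weight
$$w_i(g)=\{1+\hat d_i(g)/\tau\}^{-\gamma}\,\mathbf 1\{\hat d_i(g)\le\rho\}.$$

**Step 2 [Publish]:** The seed supplies independent standard exponential variables $E_{h,g}$, for $h=1,\ldots,r$ and $g\in\mathcal F$. Learner $i$ publishes the list
$$G_{i,h}=\mathop{\arg\min}_{g:\,w_i(g)>0}E_{h,g}/w_i(g),\qquad h=1,\ldots,r .$$

**Step 3 [Match]:** Learners $i$ and $j$ are linked if their lists share an entry. The clusters are the connected components.

*Remark 2 (Choice of weights).* Step 2 is weighted min-wise sampling (Broder, 1997; Moulton and Jiang, 2018). Correlated sampling of this kind is a standard tool in replicable learning. Power weights suit covariate shift because multiplying a distance by $\kappa$ changes an untruncated weight by at most $\kappa^\gamma\le e^{u_2}$. The resulting trade-off between list length and number of distance scales resembles ball growing in graphs (Awerbuch and Peleg, 1990).

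**Theorem 3.** *SPM uses $r\lceil\log_2M\rceil$ bits per learner and succeeds whenever*
$$n\ge\frac{5000\,\kappa^{1+H/u_2}H^2}{u_1\Delta^2}.\tag{1}$$

## 4 Optimality

The lower bound restricts only the information in a message. We say that a randomized map *leaks at most $\beta$* if there is a distribution $Q$ such that, for every input, the output law has Kullback–Leibler divergence at most $\beta$ from $Q$. A one-shot method leaks at most $\beta$ if each map $\mathcal D_i\mapsto W_i$ does so for every value of the seed. A method with $b$-bit messages leaks at most $b$, as one sees by taking $Q$ uniform.

**Theorem 4.** *Let $p\ge20$, and let $\mathcal F=\{\mathbf x\mapsto\pm x_a:1\le a\le p\}$ on $\{-1,0,1\}^p$. For $\beta\ge1$, put*
$$\ell=\log(p/6),\qquad k_\beta=\frac{\ell}{\log(512L\beta\ell^4)} .$$
*Every successful one-shot method that leaks at most $\beta$ satisfies*
$$n\ge\frac{\max\{\ell,\ k_\beta\ell,\ \kappa^{k_\beta-2}\}}{160L\Delta^2}.\tag{2}$$
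*This holds for Gaussian noise of any known variance in $[0,1]$. The first two terms hold even if all $P_i$ are equal. The first holds even if the data are pooled.*

Together, Theorems 3 and 4 answer our question.

**Theorem 5.** *Fix $L$ and let $M\to\infty$. The following hold uniformly in $\Delta\in(0,1]$.*

*(i) If $b\ge\log^2M$, then*
$$n^*(M,b,1)\asymp\frac{\log M}{\Delta^2}\max\Bigl\{1,\frac{\log M}{\log b}\Bigr\}.$$

*(ii) If $\kappa>1$ is fixed and $\log\log M\ll\log b\ll\log M/\log\log M$, then*
$$\log\{\Delta^2n^*(M,b,\kappa)\}=(1+o(1))\,\frac{\log\kappa\,\log M}{\log b}.$$

*(iii) If $\kappa$ stays bounded and $\log^2M\le b\le M$, then*
$$\log\{\Delta^2n^*(M,b,\kappa)\}\asymp\log\log M+\frac{\log\kappa\,\log M}{\log b}.$$

*Remark 6 (Size of the gap).* Fix $\Delta$. By (i), a one-shot method matches the sample size of the exchange only if $b$ is at least a fixed power of $M$. This is exponentially more communication than the exchange uses, even without covariate shift.

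By (ii), for any fixed $\kappa>1$, the smallest achievable value of $\max(n,b)$ is
$$\exp\bigl\{(1+o(1))\sqrt{\log\kappa\,\log M}\bigr\},$$
compared with $O(\log M)$ for the exchange. By (iii), $n$ and $b$ can both be polynomial in $\log M$ exactly when $\kappa-1=O\{(\log\log M)^2/\log M\}$.

*Remark 7 (The hard instances).* The task in the proof is to detect a reversal of the sign of the response. This is the attack considered in the electrical grid example of Ye et al. (2020). The relevant variable has proxies of graded quality, and weak proxies greatly outnumber strong ones. At every level of apparent strength, almost every variable that one learner finds relevant looks weaker to the other. It is then hidden among the other learner's many weak variables. Lemma 3 shows that this makes any two short summaries nearly independent. With the exchange, one learner simply names its best variable and the other checks the sign.

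## 5 Application to Data Privacy

Learners may be limited by privacy rather than by bandwidth. A release is $\alpha$-differentially private if replacing one observation changes the probability of any output event by a factor of at most $e^\alpha$ (Dwork and Roth, 2014). We require this of everything a learner releases, for every value of the seed. Define $n_{\rm priv}$ in the same way as $n^*$, with privacy in place of the bound on message length.

**Theorem 8.** *Suppose that the responses lie in $[-1,1]$. Fix $L,\Delta,\kappa,\alpha$, and let $M\to\infty$.*

*(i) With the exchange, a private method succeeds with $n=O(\log M)$.*

*(ii) If $\kappa=1$, then $\log^2M/\log\log M\lesssim n_{\rm priv}\lesssim\log^2M$.*

*(iii) If $\kappa>1$, then*
$$1-o(1)\le\frac{\log n_{\rm priv}}{\sqrt{\log\kappa\,\log M}}\le2\sqrt2+o(1).$$

Thus the second access to the data, which takes half of the privacy budget, reduces the sample size by a factor superpolynomial in $\log M$ under covariate shift.

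## 6 Conclusion

We determined the cost of removing the exchange step from meta clustering. With short summaries, the sample size is nearly squared under a common covariate distribution. It becomes superpolynomial under any fixed shift in the sense of Assumption 2.

Several questions remain open. The two distributions in our shift construction satisfy Assumption 2 but do not have a bounded density ratio, and we do not know whether the superpolynomial gap survives that stronger condition. We have not determined the optimal dependence on a growing $L$ or the constant in Theorem 8(iii). The privacy lower bound does not cover approximate differential privacy.

## Appendix

## A Technical proofs

### A.1 Notation

Logarithms are natural unless indicated. We write $\mathrm{TV}$ for total variation distance, $I$ for mutual information and $\mathcal L$ for a law. A map that leaks at most $\beta$ has mutual information at most $\beta$ between input and output, under every input distribution. By convexity of the divergence, the leakage bound is preserved under randomized preprocessing of the input.

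Put $d_i(g)=\|g-f_i\|_i^2$ and $D_i(g)=\hat e_i(g)-\hat e_i(f_i)$. For $\eta>0$, let $\mathcal E_\eta$ be the event that
$$|D_i(g)-d_i(g)|\le d_i(g)/2+\eta\quad\text{for all $i$ and all $g\in\mathcal F$.}$$

### A.2 Proof of Proposition 1

**Lemma 1.** *For $|\lambda|\le n/8$,*
$$\mathbb E\exp[\lambda\{D_i(g)-d_i(g)\}]\le\exp\{9\lambda^2d_i(g)/n\}.\tag{3}$$
*Moreover, $\mathbb P(\mathcal E_\eta^c)\le2LMe^{-n\eta/18}$, and on $\mathcal E_\eta$,*
$$D_i\le\hat d_i\le D_i+\eta,\qquad d_i/2-\eta\le\hat d_i\le3d_i/2+2\eta .\tag{4}$$

*Proof.* Let $h=(g-f_i)(\mathbf X)$ and $d=d_i(g)$. Then $D_i(g)$ is the mean of $n$ independent copies of $V=h^2-2h\varepsilon$, and
$$\mathbb E(e^{tV}\mid\mathbf X)\le\exp\{(t+2t^2)h^2\}.$$
For $|t|\le1/8$, the exponent has absolute value at most $5|t|h^2/4\le1$. Using $e^z\le1+z+z^2$ for $|z|\le1$ and $\mathbb Eh^4\le4d$, we obtain $\mathbb Ee^{tV}\le\exp(td+9t^2d)$. This proves (3).

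At $\lambda=\pm n/18$, the right side of (3) equals $e^{|\lambda|d/2}$. Markov's inequality and a union bound give the bound on $\mathbb P(\mathcal E_\eta^c)$. On $\mathcal E_\eta$ we have $-\eta\le\min_gD_i(g)\le0$. Since $\hat d_i=D_i-\min_gD_i(g)$, (4) follows. ∎

Take $\eta=\Delta^2/(64\kappa)$, so that $\mathbb P(\mathcal E_\eta^c)\le0.02$. On $\mathcal E_\eta$, consider any $g$ with $\hat d_i(g)\le\eta$, such as $g=\hat f_i$. By (4), $d_i(g)\le4\eta$, and hence $\|g-f_i\|_j\le\Delta/4$ for every $j$.

If $f_i=f_j$, then (4) gives $\hat d_j(g)\le3\Delta^2/32+2\eta\le\Delta^2/8$. Otherwise $d_j(g)\ge9\Delta^2/16$, and $\hat d_j(g)\ge9\Delta^2/32-\eta\ge\Delta^2/4$. ∎

### A.3 Proof of Theorem 3

Set $\eta=18H/n$, $\mathcal E=\mathcal E_\eta$ and $u=u_1+u_2$. By Lemma 1, $\mathbb P(\mathcal E^c)\le2\cdot10^{-5}e^{-u}$. Since $e^{H/\gamma}=e\kappa^{H/u_2}$, the definitions and (1) give
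$$\gamma\le H,\qquad\kappa^\gamma\le e^{u_2},\qquad n\tau\ge90H^2/u_1\ge90H,\qquad\eta\le\tau/5\le\rho .\tag{5}$$

**Lemma 2.** *Assume (1). Let $c_{ij}$ be the conditional probability, given the data, that $G_{i,1}=G_{j,1}$.*

*(a) If $f_i\ne f_j$, then $w_i$ and $w_j$ have disjoint supports on $\mathcal E$.*

*(b) If $f_i=f_j$ and $t\ge1$, then $\mathbb P\bigl(\mathcal E\cap\{c_{ij}<e^{-u}/(32t^2)\}\bigr)\le1/t$.*

*Proof.* (a) If $g$ lies in both supports, then $d_i(g),d_j(g)\le2(\rho+\eta)\le4\rho$ by (4). Assumption 2 gives $\|f_i-f_j\|_i^2\le16\kappa\rho<\Delta^2$, contrary to Assumption 3.

(b) Write $\wedge$ and $\vee$ for the pointwise minimum and maximum. Both learners choose $g$ if $E_{1,g}/(w_i\wedge w_j)(g)$ is smaller than $E_{1,g'}/(w_i\vee w_j)(g')$ for all $g'\ne g$. Comparing independent exponential variables and summing over $g$ gives
$$c_{ij}\ge\frac{\sum_g(w_i\wedge w_j)(g)}{\sum_g(w_i\vee w_j)(g)} .$$

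Let $\tilde w_i=(1+\hat d_i/\tau)^{-\gamma}$ be the untruncated weights. Truncation removes only weights below $e^{-H}$, so it lowers the numerator by at most $Me^{-H}$. On $\mathcal E$, the common function $f_i$ has empirical excess loss at most $\eta$ for both learners. Its two untruncated weights are therefore at least $e^{-\gamma\eta/\tau}\ge e^{-u_1}\ge2Me^{-H}$. Hence, on $\mathcal E$,
$$c_{ij}\ge\frac12\,\frac{\sum_g(\tilde w_i\wedge\tilde w_j)(g)}{\sum_g(\tilde w_i\vee\tilde w_j)(g)} .\tag{6}$$

Next let $\bar w_i=(1+d_i/\tau)^{-\gamma}$, and let $\pi$ be the nonrandom distribution on $\mathcal F$ proportional to $\bar w_i\wedge\bar w_j$. By Assumption 2 and (5),
$$\bar w_i\vee\bar w_j\le e^{u_2}(\bar w_i\wedge\bar w_j).$$
On $\mathcal E$, (4) gives $\tau+\hat d_i\ge(\tau+d_i)/2$. It follows that
$$\Bigl|\log\frac{\tilde w_i}{\bar w_i}\Bigr|\le\frac{2\gamma|\hat d_i-d_i|}{\tau+d_i}\le U_i+\frac{2\gamma\eta}{\tau},\qquad U_i:=\frac{2\gamma|D_i-d_i|}{\tau+d_i},$$
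and likewise for $j$. Put $U=(U_i\vee U_j)+2\gamma\eta/\tau$. By (6) and Jensen's inequality,
$$c_{ij}\ge\frac{e^{-u_2}}2\,\frac{\sum_g\pi(g)e^{-U(g)}}{\sum_g\pi(g)e^{U(g)}}\ge\frac{e^{-u_2}}2\Bigl\{\sum_g\pi(g)e^{U(g)}\Bigr\}^{-2}\quad\text{on }\mathcal E.\tag{7}$$

By (5), we may apply (3) with $\lambda=\pm2\gamma/\{\tau+d_i(g)\}$. Since $d/(\tau+d)^2\le1/(4\tau)$, this gives $\mathbb Ee^{U_i(g)}\le2\exp\{9\gamma^2/(n\tau)\}$. Therefore
$$\mathbb E\sum_g\pi(g)e^{U(g)}\le4\exp\{45H^2/(n\tau)\}\le4e^{u_1/2}.$$
Markov's inequality and (7) prove (b). ∎

Apply Lemma 2 with $t=25L^2$. Outside $\mathcal E^c$ and a further event of probability $0.02$, there are no false links, and $c_{ij}\ge e^{-u}/(2\cdot10^4L^4)$ for every pair in a common cluster. Given the data, the $r$ positions of the lists are independent. The probability that some such pair is not linked is then at most $(L^2/2)e^{-2.5L}\le0.02$. The total error probability is below $0.1$. ∎

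### A.4 Proof of Theorem 4

We reduce the problem to a two-party test, prove a decoupling lemma, and apply the lemma to two prior distributions. Throughout, $m=\lfloor5Ln\Delta^2\rfloor$.

#### A.4.1 Step 1: a two-party test

For $\mathbf q\in[0,1]^p$, let $\xi,\zeta_1,\ldots,\zeta_p$ be independent signs, with $\xi$ uniform and $\mathbb P(\zeta_a=-1)=q_a$. Put $X_a=\xi\zeta_a$, and let $R_{\mathbf q}$ be the law of $(\mathbf X,\xi)$. Then $(\mathbf X,-\xi)$ has law $R_{\mathbf 1-\mathbf q}$. Let $P_{\mathbf q}$ be the law of a vector that equals $\mathbf X$ with probability $\Delta^2/4$ and is zero otherwise.

Call $(\mathbf q,\mathbf q')$ *admissible* if $P_{\mathbf q}$ and $P_{\mathbf q'}$ satisfy Assumption 2 and $q_a=q'_a=0$ for some $a$. Such a pair defines two instances. In both, learner 1 has distribution $P_{\mathbf q}$ and function $x_a$. All other learners have distribution $P_{\mathbf q'}$, with function $x_a$ under $\mathcal H_+$ and $-x_a$ under $\mathcal H_-$. Since $\|2x_a\|_i=\Delta$, Assumption 3 holds.

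Give Alice $m$ independent draws from $R_{\mathbf q}$. Give Bob $m$ independent draws from $R_{\mathbf q'}$ under $\mathcal H_+$, and from $R_{\mathbf 1-\mathbf q'}$ under $\mathcal H_-$. Alice simulates learner 1, and Bob simulates the others. Each simulated observation is the next unused draw with probability $\Delta^2/4$, and is $(\mathbf 0,0)$ otherwise. Noise is then added to the response. A party that runs out of draws uses zeros.

The expected total number of draws needed is $Ln\Delta^2/4$. By Markov's inequality, the probability that either party runs out is at most $0.05$. Checking whether learners 1 and 2 are clustered together therefore gives a test with these properties:

- Its error probability is at most $0.15$ under each hypothesis, for every admissible pair.
- It depends only on the seed and on one message from each party, each leaking at most $L\beta$.

We can already prove the first term of (2). Let $\mathbf q=\mathbf q'$ equal $1/2$ everywhere, except for a zero at a uniformly random coordinate. The $2m\times p$ array of products of predictor and response is sufficient. Under either hypothesis it is uniform, except that one random column has a fixed pattern. Its $\chi^2$ divergence from the uniform law is $(4^m-1)/p$. The two hypotheses are thus within $2^m/\sqrt p$ in total variation. This distance must be at least $0.7$, so even with pooled data
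$$m\ge\frac{\log(0.49p)}{\log4}\ge\frac\ell2 .\tag{8}$$

#### A.4.2 Step 2: decoupling the messages

**Lemma 3.** *Let $S,S'\in\{-T,\ldots,T\}$ and $Z\in\{0,1\}$ be random variables. Suppose that $(S,S',Z)$ and $(S',S,Z)$ have the same law, that $\mathbb P(Z=0)>0$, and that $S$ and $S'$ are independent given $Z=0$. Suppose also that, for some $\delta\in(0,1)$,*
$$\mathbb P(Z=1,\ S=s,\ |S'|\ge|s|)\le\delta\,\mathbb P(S=s)\quad\text{for all }s.\tag{9}$$
*Let $(\mathbf S,\mathbf S')$ consist of $p$ independent copies of $(S,S')$. Let $W$ and $W'$ be obtained from $\mathbf S$ and $\mathbf S'$, respectively, by independently randomized maps that each leak at most $\beta'$. Then*
$$\mathrm{TV}\{\mathcal L(W,W'),\ \mathcal L(W)\otimes\mathcal L(W')\}\le(T+1)\sqrt{2\delta\beta'} .$$

The bound does not depend on $p$. The proof removes the dependence one level at a time, alternating between the parties. Each single step uses the standard comparison with an erasure channel (see Polyanskiy and Wu, 2017).

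*Proof.* Partition the sample space into $C_0=\{Z=0\}$ and, for $t=0,\ldots,T$,
$$C_{2t+1}=\{Z=1,\ |S|=t\le|S'|\},\qquad C_{2t+2}=\{Z=1,\ |S'|=t<|S|\}.$$
Let $A_h=C_0\cup\cdots\cup C_h$, and put $\mu_h=\mathcal L(S\mid A_h)$ and $\mu'_h=\mathcal L(S'\mid A_h)$.

Define experiment $h$ as follows. Draw $p$ independent triples. At each coordinate whose triple lies in $A_h$, replace $(S,S')$ by a fresh draw from $\mu_h\otimes\mu'_h$. Then generate $W$ and $W'$. Experiment $0$ gives the original law of $(W,W')$, and experiment $2T+2$ gives the product of its marginals. It suffices to show that consecutive experiments give laws within $\sqrt{\delta\beta'/2}$ of each other.

Compare experiments $h-1$ and $h$. Condition on the set $\mathcal I$ of coordinates whose original triple lies in $A_h$, and on the pairs outside $\mathcal I$. These have the same law in both experiments. In experiment $h-1$, the pairs in $\mathcal I$ are independent with law
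$$\nu=\frac{\mathbb P(A_{h-1})\,\mu_{h-1}\otimes\mu'_{h-1}+\mathbb P\{(S,S')\in\cdot\,,\ C_h\}}{\mathbb P(A_h)} .$$
The marginals of $\nu$ are $\mu_h$ and $\mu'_h$. In experiment $h$, these pairs have the product law $\mu_h\otimes\mu'_h$.

Suppose that $h=2t+1$. We claim that, under $\nu$,
$$\mathcal L(S'\mid S=s)\ge(1-\delta)\mu'_{h-1}\quad\text{for every $s$ of positive probability.}\tag{10}$$
If $|s|\ne t$, the event $C_h$ contributes nothing. If $|s|=t$, then $\{S=s\}\subset A_h$, because a triple with $Z=1$ and $|S'|<t=|S|$ belongs to an earlier class. The share contributed by $C_h$ is therefore $\mathbb P(C_h\mid S=s)$, which is at most $\delta$ by (9). This proves (10).

Let $\mathcal J$ contain each element of $\mathcal I$ independently with probability $\delta$, independently of $(\mathbf S,W)$. By (10), $\mathbf S'_{\mathcal I}$ can be generated from $(\mathcal J,\mathbf S_{\mathcal J})$ and fresh randomness. Outside $\mathcal J$ one draws from $\mu'_{h-1}$, and inside $\mathcal J$ from the normalized remainder in (10). Data processing and the chain rule give
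$$
\begin{aligned}
I(W;\mathbf S'_{\mathcal I})&\le\mathbb E_{\mathcal J}\sum_{a\in\mathcal J}I(W;S_a\mid\mathbf S_{\mathcal J\cap[1,a)})\\
&\le\delta\sum_{a\in\mathcal I}I(W;S_a\mid\mathbf S_{\mathcal I\cap[1,a)})=\delta\,I(W;\mathbf S_{\mathcal I})\le\delta\beta' .
\end{aligned}
$$
The second inequality uses independence of the coordinates: for $a\notin\mathcal K$, the quantity $I(W;S_a\mid\mathbf S_{\mathcal K})=I(W,\mathbf S_{\mathcal K};S_a)$ is nondecreasing in $\mathcal K$.

By Pinsker's inequality, the law of $(W,\mathbf S'_{\mathcal I})$ is within $\sqrt{\delta\beta'/2}$ of the product of its marginals. That product is its law in experiment $h$. Generating $W'$ and removing the conditioning preserve the bound.

If $h=2t+2$, then $\{S'=s\}\subset A_h$ whenever $|s|=t$. Also $\mathbb P(C_h\mid S'=s)\le\delta$, by (9) and symmetry. The same argument applies with the parties interchanged. ∎

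We use the lemma in the following way. Suppose that $S'$ and $-S'$ have the same law. Suppose that Alice's data are generated from $\mathbf S$ by a fixed randomized map, and that Bob's are generated by a fixed randomized map from $\pm\mathbf S'$ under $\mathcal H_\pm$. Take
$$\delta=\frac1{32L\beta(T+1)^2}.\tag{11}$$
For each seed, the message laws under both hypotheses are within $1/4$ of the same product law. Hence, averaged over the prior,
$$\mathbb P_{\mathcal H_+}(\text{error})+\mathbb P_{\mathcal H_-}(\text{error})\ge1/2 .\tag{12}$$

#### A.4.3 Step 3: a common covariate distribution

Fix an integer $k\ge1$. Take $T=m$ and $\delta$ as in (11), and put
$$B=4e^{4m/k^2}/\delta,\qquad\theta_j=\frac{j^2}{2k^2},\quad j=0,\ldots,k .$$
Let $\mathbf q=\mathbf q'$ have independent coordinates. Each equals $1/2$ with probability $\omega_k$. For $j<k$, it equals each of $\theta_j$ and $1-\theta_j$ with probability $\omega_j=\omega_kB^{j-k}$. Since $B\ge3$, normalization gives $\omega_k\ge1/2$.

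Let $S_a$ and $S'_a$ be sums of $m$ signs, all conditionally independent given $q_a$ and each negative with probability $q_a$. The vector $\mathbf S$ is Alice's sufficient statistic, namely the column sums of predictor times response. Bob's is $\pm\mathbf S'$ under $\mathcal H_\pm$. By sufficiency, the data can be generated from these vectors by a map that does not depend on $\mathbf q$ or on the hypothesis. With $Z=\mathbf 1\{q_a\ne1/2\}$, all requirements for (12) are immediate except (9).

Let $Q_j$ be the law of $S$ given $q_a=\theta_j$. For $j<k$, the likelihood ratio $Q_j(s)/Q_{j+1}(s)$ is nondecreasing on $\{-m,-m+2,\ldots,m\}$. Consequently,
$$\frac{Q_j(s)}{Q_{j+1}(s)}\,Q_j([s,m])\le\sum_{s'}\frac{Q_j(s')^2}{Q_{j+1}(s')}=\Bigl\{1+\frac{(\theta_{j+1}-\theta_j)^2}{\theta_{j+1}(1-\theta_{j+1})}\Bigr\}^m\le e^{4m/k^2}.$$
The last step uses $\theta_{j+1}-\theta_j\le(j+1)/k^2$ and $\theta_{j+1}(1-\theta_{j+1})\ge(j+1)^2/(4k^2)$.

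By symmetry it is enough to check (9) for $s\ge0$. Since $Q_j(-s')\le Q_j(s')$ for $s'\ge0$, its left side is at most
$$4\sum_{j<k}\omega_jQ_j(s)Q_j([s,m])\le\frac{4e^{4m/k^2}}B\sum_{j<k}\omega_{j+1}Q_{j+1}(s)\le\delta\,\mathbb P(S=s).$$
Thus (12) holds.

If $p\ge6B^k$, some coordinate has $q_a=0$ with probability at least $1-e^{-3}>0.95$, and then the pair is admissible. Each error probability would be at most $0.2$, contradicting (12). So for every integer $k\ge1$,
$$\ell<\frac{4m}k+k\log\{128L\beta(m+1)^2\}.\tag{13}$$

#### A.4.4 Step 4: covariate shift

Let $\kappa>1$, and fix an integer $k\ge1$. Take $T=k$ and $\delta$ as in (11), and put $\lambda=\delta/2$. Give $(S,S')$ the following masses:

- $\omega$ at $(0,0)$;
- $\omega\lambda^t$ at each of the four points $\pm(t,t-1)$ and $\pm(t-1,t)$, for $t=1,\ldots,k$;
- $\omega\lambda^{k+1}$ at each of $\pm(k,k)$.

Normalization gives $\omega\ge1/2$. Let $Z=\mathbf 1\{(S,S')\ne(0,0)\}$. For $s=0$, the left side of (9) is $2\omega\lambda$, and $\mathbb P(S=0)\ge\omega$. For $1\le|s|\le k$, it is $\omega\lambda^{|s|+1}$, and $\mathbb P(S=s)\ge\omega\lambda^{|s|}$. So (9) holds.

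Put $\vartheta_t=\kappa^{-t}/2$ and $\vartheta_{-t}=1-\vartheta_t$ for $t=0,\ldots,k$. Set $q_a=\vartheta_{S_a}$ and $q'_a=\vartheta_{S'_a}$. Replacing $\mathbf q'$ by $\mathbf 1-\mathbf q'$ amounts to replacing $\mathbf S'$ by $-\mathbf S'$. Hence (12) holds for this prior.

Suppose that $p\lambda^{k+1}\ge6$. With probability above $0.95$, some coordinate has $(S_a,S'_a)=(k,k)$. Reset $q_a=q'_a=0$ at the first such coordinate. Under either hypothesis, this changes the law of the $2m$ draws by at most $2m\vartheta_k=m\kappa^{-k}$ in total variation.

We check that the modified pair is admissible. At each coordinate, $q_a$ and $q'_a$ lie on the same closed side of $1/2$. Since $\mathcal F$ is invariant under sign changes of coordinates, we may assume that all entries lie in $[0,1/2]$. Then $q_a\le\kappa q'_a$ and $q'_a\le\kappa q_a$.

Distances between functions of the same coordinate are equal under the two distributions. For $a\ne c$, under $P_{\mathbf q}$,
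$$\|x_a-x_c\|^2=\Delta^2\phi,\qquad\|x_a+x_c\|^2=\Delta^2(1-\phi),\qquad\phi=q_a+q_c-2q_aq_c\le1/2 .$$
Define $\phi'$ in the same way from $\mathbf q'$. The expression for $\phi$ is nondecreasing in each argument on $[0,1/2]^2$, so
$$\phi'\ge\frac{q_a+q_c}\kappa-\frac{2q_aq_c}{\kappa^2}\ge\frac\phi\kappa,\qquad\frac{1-\phi'}{1-\phi}\le\frac{1-\phi/\kappa}{1-\phi}\le2-\frac1\kappa\le\kappa .$$
These inequalities also hold with $\phi$ and $\phi'$ interchanged. This verifies Assumption 2.

Under the unmodified prior, each error probability is therefore at most $0.2+m\kappa^{-k}$. Comparing with (12), we conclude that
$$(k+1)\log\{64L\beta(k+1)^2\}\le\ell\quad\Longrightarrow\quad m\ge\kappa^k/20 .\tag{14}$$

#### A.4.5 Summary

We show that $32m\ge\max\{\ell,k_\beta\ell,\kappa^{k_\beta-2}\}$, which implies (2). Note that $\ell\ge1$ and $k_\beta\le\ell$. If $k_\beta<2$, all three bounds follow from (8). Suppose that $k_\beta\ge2$. The first bound again follows from (8).

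The second bound is immediate if $m>\ell^2$. Otherwise take $k=\lfloor k_\beta/2\rfloor\ge k_\beta/4$ in (13). Its last term is at most $\ell/2$, so $m>k\ell/8\ge k_\beta\ell/32$.

The third bound follows from (8) if $\kappa=1$. If $\kappa>1$, it follows from (14) with $k=\lfloor k_\beta\rfloor-1$. ∎

### A.5 Proof of Theorem 5

For the lower bounds, use Theorem 4 with $p=\lfloor M/2\rfloor$ and $\beta=b$. If $b\ge\log^2M$, then $k_\beta\asymp\log M/\log b$. This gives the lower bounds in (i) and (iii). Under the conditions of (ii), $k_\beta=(1+o(1))\log M/\log b\to\infty$, which gives the lower bound there.

For the upper bounds in (i) and (iii), let $b'=\min(b,M)$, and use Theorem 3 with $u_1=u_2=(\log b')/5$. The message length is $O(b'^{2/5}\log M)$, which is at most $b'$ for large $M$. Also $H\le2\log M$ for large $M$. Substitution into (1) gives both bounds.

For (ii), take $u_1=1$ and $u_2=\log b-2\log\log M$. The message length is $O(b/\log M)$. We have $H/u_2=(1+o(1))\log M/\log b$, and the term $\log H^2=O(\log\log M)$ is of smaller order. ∎

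### A.6 Proof of Theorem 8

*The exchange.* Replacing one observation changes $\hat e_i(g)$ by at most $4/n$, and $\hat d_i(g)$ by at most $8/n$. Learner $i$ first releases a model $\tilde f_i$, drawn with probability proportional to $\exp\{-n\alpha\hat e_i(g)/16\}$. Learner $j$ then releases the values $\hat d_j(\tilde f_i)$ with independent Laplace noise of scale $16L/(n\alpha)$. These are the exponential and Laplace mechanisms. Each is $\alpha/2$-private, so their composition is $\alpha$-private (Dwork and Roth, 2014).

Let $\eta=\Delta^2/(64\kappa)$. Then $\mathbb P\{\hat d_i(\tilde f_i)>\eta\}\le Me^{-n\alpha\eta/16}$. Take $n\ge C\log M$ with $C$ large. With probability at least $0.9$, the event $\mathcal E_\eta$ holds, every $\hat d_i(\tilde f_i)$ is at most $\eta$, and all Laplace variables are smaller than $\Delta^2/16$ in absolute value. The argument in Section A.2 applies to $g=\tilde f_i$, so thresholding at $3\Delta^2/16$ recovers the partition. This proves (i).

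*One-shot lower bounds.* Replace the $n$ observations one at a time. This shows that the law of a private message has density at most $e^{n\alpha}$ with respect to its law on any fixed dataset. Theorem 4 therefore applies, with zero noise and $\beta=\max(1,n\alpha)$.

If $n\le\log^2M$, then $k_\beta\gtrsim\log M/\log\log M$. The second term of (2) then gives the lower bound in (ii).

If $\kappa>1$ and $\log n\le\sqrt{\log\kappa\log M}$, then $k_\beta\ge(1-o(1))\sqrt{\log M/\log\kappa}$. The third term of (2) then gives the lower bound in (iii).

*One-shot upper bounds.* Split each dataset into $N$ batches, each of the size required by (1). For each batch index, the seed supplies fresh exponential variables and a fresh uniformly random function $\psi:\mathcal F\to\{-1,1\}$. From that batch, learner $i$ computes one SPM entry $G_i$. It releases $\psi(G_i)$, flipped with probability $1/(1+e^\alpha)$. Each observation affects only one released sign, so the message is $\alpha$-private.

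For learners $i\ne j$, the products of their released signs are independent across batches, with mean $\tanh^2(\alpha/2)\,\mathbb P(G_i=G_j)$. By Lemma 2 with $t=2$, this collision probability is at least $e^{-u}/300$ within a cluster. Between clusters it is at most $\mathbb P(\mathcal E^c)\le2\cdot10^{-5}e^{-u}$. By Hoeffding's inequality, $N=O(e^{2u})$ batches suffice to classify all pairs. Hence
$$n_{\rm priv}\lesssim e^{2(u_1+u_2)}\kappa^{H/u_2}H^2/u_1 .$$
Take $u_1=u_2=1$ for (ii). For (iii), take $u_1=1$ and $u_2=\sqrt{(\log\kappa\log M)/2}$. ∎
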